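# Lower bounds for bootstrap approximations of the posterior overflow rate in Geo/G/1 queueing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately resampling can approximate the posterior law of the overflow rate of a Geo/G/1 queue, taken in its Cramér–Lundberg form. The service time distribution has a Dirichlet prior whose driving measure $\beta(\cdot)$ has full support and finite mean, and the arrival probability has an independent Beta prior. For fixed non-degenerate data and every large enough buffer, the Kolmogorov error of the proper Bayesian bootstrap with $m$ draws has exact order $\sum_k k\beta(k)\min(1,k/m)$. We then consider the joint law at two buffer sizes, given $n$ observations from a stable non-degenerate queue with bounded service times. If $\beta(k)\asymp k^{-2-\delta}$, no weighting of the data and of $m$ draws from the prior mean has an error of smaller order than $(m+\log n)^{-\delta}$, and this order is attained. For suitable priors all such schemes converge arbitrarily slowly. In the same setting, length-biased draws give an error exponentially small in $m$, uniformly in $n$ and in the buffer sizes.

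*MSC:* 62F15; 62G09; 60K25

*Keywords:* Overflow rate; Geo/G/1 models; Bayesian bootstrap; Dirichlet process; Lower bounds

## 1. Introduction and preliminaries

A buffer is usually dimensioned by looking at the probability that it overflows. When the traffic parameters are unknown, this probability has to be inferred from data. A Bayesian nonparametric treatment for discrete-time queues, motivated by asynchronous transfer mode (ATM) networks, was given by Conti (1999, 2004). The posterior is not explicit, and is simulated by replacing a Dirichlet process with a random measure having finitely many atoms. We ask how accurate such a replacement can be.

In the Geo/G/1 model, the inter-arrival times $T_i\ge1$ are i.i.d. geometric with parameter $\lambda$. The service times $S_i\ge 1$ are independent of them and i.i.d., with law $b=(b(k);\,k\ge1)$, mean $\mu$ and probability generating function (p.g.f.) $B$. Put
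$$\ell=\frac1\lambda,\qquad \rho=\lambda\mu,\qquad A(z)=\frac{B(z)-1}{z-1},\qquad D(z)=\frac{A(z)-\mu}{z-1}.$$
If $\rho<1$, the equilibrium waiting time has p.g.f.
$$W(z)=\frac{1-\rho}{1-\lambda A(z)}.\tag{1}$$
Let $Q(M)$ be the probability that it exceeds the buffer size $M$.

Call $b$ *entire* if $B$ is an entire function, and write $\delta_k$ for the unit mass at $k$. If $b\ne\delta_1$ is entire and $\rho<1$, the equation $A(z)=\ell$ has a unique root $\bar z>1$. The Cramér–Lundberg approximation of $Q(M)$ is
$$\theta_M=\frac{1-\rho}{\lambda B'(\bar z)-1}\,\bar z^{-M-1}=\frac{D(\bar z)}{A'(\bar z)}\,\bar z^{-M-1}.\tag{2}$$
This is the functional studied by Conti (2004), and we call it the *overflow rate*. We set $\bar z=\theta_M=Q(M)=1$ if $\rho\ge1$, and $\bar z=\infty$, $\theta_M=0$ if $b=\delta_1$. We also write $\theta_\infty=1/\bar z$ for the geometric decay factor.

Conti (2004) proved, without rates, that three approximations of the posterior of $\theta_M$ converge. They are the proper Bayesian bootstrap of Muliere and Secchi (1996), the truncation of the driving measure, and the scheme of Muliere and Tardella (1998). He pointed out that the accuracy guarantee of the last scheme gives no quantitative information on $\theta_M$.

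Error bounds for finite approximations of random measures are available in other senses. Campbell et al. (2019) and Nguyen et al. (2020) bound the error in the marginal law of finitely many observations. On a bounded space, Catalano and Lavenant (2024) obtain Wasserstein bounds that are polynomial for the process behind the proper bootstrap and exponential for stick-breaking. Mena et al. (2026) bound the total variation between a random measure and its finite versions. These results do not control (2), which is discontinuous in total variation. Ray and van der Vaart (2021) show that the tail of the driving measure matters for posterior Laplace transforms of linear functionals. Here it determines the accuracy of posterior probabilities.

The reason is that a service time $k$ with exponentially small probability can determine $\bar z$. For a large unobserved $k$, the posterior contains such an atom with probability of order $k\beta(k)$, where $\beta(\cdot)$ is the prior driving measure. A sample of size $m$ from the prior mean contains $k$ with probability $O(m\beta(k))$. For $k\gg m$, no choice of weights can make up the difference.

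Section 2 states the assumptions and the perturbation lemmas. Section 3 gives the exact rate of the proper Bayesian bootstrap for fixed data. Section 4 gives lower bounds for arbitrary weights, for two buffer sizes jointly and uniformly in the sample size. Section 5 shows that length-biased draws remove the obstruction, and compares the schemes. Proofs are in Appendix A.

## 2. Prior specifications and perturbations of the overflow rate

The priors are those of Conti (2004).

(P1) The law $b$ is a Dirichlet process with driving measure $\beta(\cdot)$, where $\beta(k)>0$ for all $k\ge1$ and $\beta_1=\sum k\beta(k)<\infty$. We write $\beta=\sum\beta(k)$.

(P2) The prior of $\lambda$ is $\mathrm{Be}(\alpha_1,\alpha_2)$, independently of $b$.

The data are $(T_i,S_i)$, $i\le n$. Let $\hat b$ be the empirical law of the service times, $\hat\lambda=n/\sum T_i$ and $N=n+\beta$. A posteriori, $b$ is a Dirichlet process with total mass $N$ and mean
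$$\pi(k)=\{\beta(k)+n\hat b(k)\}/N.$$
Independently, $\lambda$ is $\mathrm{Be}(\alpha_1',\alpha_2')$, with $\alpha_1'=\alpha_1+n$ and $\alpha_2'=\alpha_2+\sum T_i-n$. All probabilities below are conditional on the data. We use two conditions on the data.

(D1) $n\ge1$ and $\sum T_i\ge n+2$.

(D2) The data are the first $n$ terms of a fixed sequence with bounded service times, along which $\hat\lambda\to\lambda_0>0$ and $\hat b\to b_0\ne\delta_1$, with $\lambda_0\sum kb_0(k)<1$.

**Conditions P1, P2 and D1 are assumed throughout.** Condition D2 is needed only for uniformity in $n$, since every finite sample extends to such a sequence. Positive constants $c,C$ may change from line to line, and depend on the prior and the data. When D2 is assumed, they depend on the sequence but not on $n$.

For a signed measure $\nu$, let $\|\nu\|_R=\sum|\nu(k)|R^k$. The first lemma bounds the effect of a change in $b$ by that of a change in $\ell$, for all buffer sizes at once.

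**Lemma 1.** *Let $b\neq\delta_1$ and $\tilde b$ be entire, $\ell>1$ and $0\le M\le\infty$. The function $\theta_M(b,\cdot)$ is continuous, and decreases strictly from $1$ to $0$ on $[\mu,\infty)$. Put $z_1=\bar z(b,\ell+1)$ and*
$$R=\frac{2\ell}{1-b(1)},\qquad \Lambda=4\ell+\frac2{\mu-1}+\frac{8z_1^2D(z_1)^2}{(\mu-1)^2}.$$
*If $\Lambda\|t\tilde b-b\|_R\le\varepsilon\le1$ for some $t>0$, then*
$$\theta_M(b,\ell+\varepsilon)\le\theta_M(\tilde b,\ell)\le\theta_M(b,\ell-\varepsilon).$$

**Proof.** See Appendix A.

The realizations of a Dirichlet process have much lighter tails than its mean (Doss and Sellke, 1982; Feigin and Tweedie, 1989). The first assertion below is an instance of this known fact.

**Lemma 2.** *Under the posterior, $b$ is a.s. entire, $P(\Lambda+R>t)\le Ct^{-c}$ for $t\ge 1$, and the density of $\ell$ is at most $C\sqrt N$. Under* D2 *the constants do not depend on $n$.*

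**Proof.** See Appendix A.

The next lemma describes the effect of one remote atom.

**Lemma 3.** *Let $b\ne\delta_1$ be entire, $M<\infty$ and $\ell_\nu\to\ell$. Let $b_\nu=c_\nu+v_\nu\delta_{k_\nu}$ be probability laws, with $c_\nu,v_\nu\ge0$ and $\|c_\nu-b\|_R\to0$ for every $R$. Suppose that*
$$k_\nu\to\infty,\qquad k_\nu v_\nu\to0,\qquad v_\nu^{-1/k_\nu}\to y\in[1,\infty].$$

(i) *If $\mu>\ell$, or if $\mu<\ell$ and $y>\bar z(b,\ell)$, then $\theta_M(b_\nu,\ell_\nu)\to\theta_M(b,\ell)$.*

(ii) *If $y<\bar z(b,\ell)$, then $\theta_M(b_\nu,\ell_\nu)\to0$. If also $y>1$, then $k_\nu\theta_M(b_\nu,\ell_\nu)$ has a finite positive limit.*

**Proof.** See Appendix A.

## 3. The exact rate of the proper Bayesian bootstrap

In this section the data are fixed. The proper Bayesian bootstrap draws $S_1^*,\dots,S_m^*$ independently from $\pi$. It then replaces $b$ by a Dirichlet process $b^*$ with driving measure $(N/m)\sum_i\delta_{S_i^*}$, and draws $\ell$ independently from its posterior. A star marks the resulting quantities. Let
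$$\Delta_m(M)=\sup_x|P(\theta_M^*\le x)-P(\theta_M\le x)|,\qquad r_m=\sum_{k\ge1}k\beta(k)\min(1,k/m).$$
Note that $r_m\to0$ and $mr_m\uparrow\sum k^2\beta(k)$.

**Proposition 1.** *For all $m\ge1$ and $0\le M\le\infty$, we have $\Delta_m(M)\le Cr_m$, with $C$ independent of $M$.*

**Proof.** See Appendix A.

The next two propositions show that this order cannot be improved.

**Proposition 2.** *For every sufficiently large $z$,*
$$\liminf_{m\to\infty}\frac{P(\bar z^*\ge z)-P(\bar z\ge z)}{r_m}>0.\tag{3}$$
*Consequently, for all large $m$,*
$$\liminf_{M\to\infty}\ \sup_x|P(Q^*(M)\le x)-P(Q(M)\le x)|\ge cr_m.$$

**Proof.** See Appendix A.

**Proposition 3.** (i) *If $\sum k^2\beta(k)<\infty$, there are $M_0$ and $m_0$ such that $\Delta_m(M)\ge c/m$ for all $M\ge M_0$ and $m\ge m_0$.*

(ii) *If $\sum k^2\beta(k)=\infty$, fix $M<\infty$ and $0<x<1$, and put $\Psi(u)=P(\theta_M>x,\ \log\bar z>u)$. Then*
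$$P(\theta_M\le x)-P(\theta_M^*\le x)\sim\sum_{k\ge1}k\beta(k)\int_0^\infty(1-e^{-Nku/m})\Psi(u)\,du\asymp r_m .\tag{4}$$

**Proof.** See Appendix A.

Thus $\Delta_m(M)\asymp r_m$ for every large enough $M$. For such $M$, the rate is $1/m$ exactly when $\beta(\cdot)$ has a finite second moment.

One argument given by Conti (2004) for the proper bootstrap is that $E[b^*(k)]=\pi(k)$, whereas truncation may make the system look too good. By (3), the proper bootstrap also overstates the probability of a fast decay. At a fixed buffer size the error can have the opposite sign, by (4), because a remote atom lowers both $\bar z$ and the prefactor in (2).

## 4. Lower bounds for arbitrary resampling schemes

We now ask whether better weights could help. A *scheme* is any random pair $(\tilde\ell,\tilde b)$ in which $\tilde\ell>1$ and $\tilde b$ has finite support. Let $L$ be the largest point of that support. We speak of a *resampling scheme of size* $m\ge0$ if
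$$P(L>K)\le \frac m\beta\sum_{k>K}\beta(k)\qquad\text{for all integers }K\ge\max(m,S_1,\dots,S_n).\tag{5}$$
This holds whenever $\tilde b$ is carried by the data, the integers up to $m$, and $m$ draws from $\beta(\cdot)/\beta$. The draws may be dependent, and the weights and $\tilde\ell$ may depend on them in any way. Rubin's (1981) bootstrap has size $0$, truncation at $q$ has size $q$, and the proper bootstrap with $m$ draws has size $m\beta/N$.

Fix $M_1<M_2<\infty$. Let $\Delta_\theta$ be the supremum distance between the joint distribution functions of $(\theta_{M_1},\theta_{M_2})$ under the posterior and under the scheme. Such a joint law is needed to assess the gain from enlarging a buffer. Let $\Delta_Q$ be the supremum over $K$ of the same distance for $(Q(K),Q(4K))$. Constants in lower bounds for $\Delta_\theta$ may depend on $M_1,M_2$.

**Proposition 4.** *Assume* D2, *and let $\Delta$ be $\Delta_\theta$ or $\Delta_Q$. There are $c,C>0$ and an integer $\kappa$ such that, for every $n$, every scheme and every integer $K\ge C\log(n+1)$,*
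$$2\Delta\ge cK\sum_{k=\kappa K}^{2\kappa K}\beta(k)-P(L>K).\tag{6}$$

**Proof.** See Appendix A.

To match this bound, let $G_0(k)$ be independent Gamma variables with shapes $n\hat b(k)$ and unit scale. Independently, take standard exponential variables $E_j$, the points $\Gamma_j$ of a unit Poisson process, and i.i.d. variables $Y_j$. Put
$$G_m=G_0+\sum_{j\le m}g_j\delta_{Y_j},\qquad \tilde b=G_m/|G_m|,\tag{7}$$
where $|\cdot|$ denotes total mass, and draw $\tilde\ell$ independently from the posterior. The series of Bondesson (1982) corresponds to
$$P(Y_j=k)=\beta(k)/\beta,\qquad g_j=E_je^{-\Gamma_j/\beta}.\tag{8}$$
This is a resampling scheme of size $m$. For $m=0$ it is Rubin's bootstrap.

**Proposition 5.** *Assume* D2, *and put $s=m+\log(n+1)$.*

(i) *Let $\beta(k)\asymp k^{-2-\delta}$, with $\delta>0$. Every resampling scheme of size $m$ satisfies $\min(\Delta_\theta,\Delta_Q)\ge cs^{-\delta}$. The scheme* (7), (8) *satisfies $\Delta_\theta\le Cs^{-\delta}$.*

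(ii) *For every function $\epsilon(s)$ tending to $0$ as $s\to\infty$, there is a prior satisfying* P1 *such that, for all large $s$, every resampling scheme of size $m$ has $\min(\Delta_\theta,\Delta_Q)\ge\epsilon(s)$.*

**Proof.** See Appendix A.

In case (i), more data help only logarithmically. Any reweighting of the data and of $O(n\log n)$ draws from $\pi$ has an error at least of the order of that of Rubin's bootstrap, which ignores the prior of $b$.

## 5. Discussion and remarks on different approximations

By (6), a faster scheme must produce long service times more often than the prior mean does. Drawing locations from an instrumental law, and compensating in the jump sizes, is a device of Wolpert and Ickstadt (1998). The factor $K$ in (6) suggests the length-biased law:
$$P(Y_j=k)=k\beta(k)/\beta_1,\qquad g_j=E_j\exp(-Y_j\Gamma_j/\beta_1).\tag{9}$$
This law exists precisely because of the moment condition in P1.

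**Proposition 6.** *Assume* D2. *The scheme* (7), (9) *satisfies $\Delta_\theta\le Ce^{-cm}$, with constants independent of $n$, $m$, $M_1$ and $M_2$.*

**Proof.** See Appendix A.

We can also quantify the error of the Muliere–Tardella scheme. It stops the stick-breaking series of $b$ when the remaining mass is at most $\varepsilon$, and gives that mass to one further draw from $\pi$.

**Proposition 7.** *For fixed data and $\beta(k)\asymp k^{-2-\delta}$, the Muliere–Tardella scheme has $\Delta_\theta\asymp\{\log(1/\varepsilon)\}^{-\delta}$ as $\varepsilon\to0$.*

**Proof.** See Appendix A.

Table 1 collects these rates.

Table 1. Order of $\Delta_\theta$ when $\beta(k)\asymp k^{-2-\delta}$

| Scheme | Setting | Error |
|---|---|---|
| Proper bootstrap, $m$ draws | Fixed data, $M_2$ large | $m^{-\min(\delta,1)}$, times $\log m$ if $\delta=1$ |
| Muliere–Tardella | Fixed data | $\{\log(1/\varepsilon)\}^{-\delta}$ |
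| Rubin's bootstrap | D2 | $(\log n)^{-\delta}$ |
| Best resampling scheme of size $m$ | D2 | $(m+\log n)^{-\delta}$ |
| Length-biased, $m$ draws | D2 | $O(e^{-cm})$ |

The ATM application of Conti (2004) has $n=5328$ and $\beta(k)=115e^{-2.1}2.1^k/k!$. For this light-tailed prior, the proper bootstrap has rate $1/m$ at large buffers. Scheme (7), (9) needs one Gamma variable for each of the 19 observed service times, with $\beta_1=241.5$ and $Y_j-1$ Poisson of mean $2.1$.

Our constants are not explicit, so they do not prescribe a numerical value of $m$. For the exact probabilities $Q(M)$ we have proved lower bounds only.

## Appendix A

Write $A=\sum b(k)a_k$ and $D=\sum b(k)d_k$, where
$$a_k(z)=\sum_{i=0}^{k-1}z^i,\qquad d_k(z)=\sum_{i=0}^{k-2}(k-1-i)z^i.$$
For $z\ge1$ we have
$$a_k'\le kd_k,\qquad \max(a_k,a_k',d_k)\le(2z)^k,\qquad A'=D+(z-1)D'\ge D\ge D(0)=\mu-1.\tag{10}$$
For $b\ne\delta_1$ and $M<\infty$, put $\Theta(z)=z^{-M-1}D(z)/A'(z)$. Then $\theta_M=\Theta(\bar z)$, also when $\bar z=1$.

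**Proof of Lemma 1.** Let $\tau=zD'/D$ and $\omega=D(0)/D(z)\le1$. The law with p.g.f. $D(z\,\cdot)/D(z)$ has mean $\tau$, variance $z\tau'$ and mass $\omega$ at zero. Hence $z\tau'\ge\omega\tau^2$. Since $A'/D=1+(1-1/z)\tau$,
$$(A'/D)'\ge\frac{\tau}{z^2}+\Big(1-\frac1z\Big)\frac{\omega\tau^2}{z}\ge\frac{\omega\tau}{z^2}\,\frac{A'}{D}.$$
Thus $A'/D$ is non-decreasing on $[1,\infty)$, and
$$-(\log\Theta)'\ge\frac1z+\frac{\omega\tau}{z^2}\ge\frac{\omega(1+\tau)}{z^2}\ge\frac{\mu-1}{z^2D^2}\,A'.\tag{11}$$
The first assertion follows.

Let $\eta=\|t\tilde b-b\|_R$, so that $|t-1|\le\eta$. Since $A(z)\ge1+(1-b(1))z$, we have $z_1\le R/2$. By (10), each of $|t\tilde A-A|$, $|t\tilde D-D|$ and $|t\tilde A'-A'|$ is at most $\eta$ on $[1,z_1]$. As $\eta\le\varepsilon/(4\ell)$ and $\eta\le(\mu-1)/2$, on this interval
$$|t(\tilde A-\ell)-(A-\ell)|\le\varepsilon/2,\qquad|\log\tilde\Theta-\log\Theta|\le4\eta/(\mu-1).$$

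Put $z_\pm=\bar z(b,\ell\pm\varepsilon)$ and $\tilde z=\bar z(\tilde b,\ell)$. From $A(z_+)\ge\ell+\varepsilon$ we get $\tilde z\le z_+\le z_1$. The left inequality of the lemma is trivial if $\tilde z=1$, and otherwise $A(z_+)-A(\tilde z)\ge\varepsilon/2$. The right inequality is trivial if $z_-=1$, and otherwise $A(\tilde z)-A(z_-)\ge\varepsilon/2$. This settles $M=\infty$.

For finite $M$, (11) shows that an increase of $A$ by $\varepsilon/2$ within $[1,z_1]$ lowers $\log\Theta$ by at least
$$\frac{\varepsilon(\mu-1)}{2z_1^2D(z_1)^2}\ge\frac{4\eta}{\mu-1}.$$
Both inequalities follow. □

**Proof of Lemma 2.** By Sethuraman (1994), we may write
$$b=\sum_jp_j\delta_{Y_j},\qquad p_j=V_j\prod_{i<j}(1-V_i),\tag{12}$$
with independent $V_j\sim\mathrm{Be}(1,N)$ and $Y_j\sim\pi$. Let $\bar Y_j=\max_{i\le j}Y_i$. The strong law and $EY_1<\infty$ give, a.s.,
$$\log p_j\sim\log\sum_{i\ge j}p_i\sim-j/N,\qquad\bar Y_j=o(j).\tag{13}$$
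Hence $\sum p_jz^{\bar Y_j}<\infty$ for every $z>0$, and $b$ is entire.

The variables $\ell$ and $1/(1-b(1))$ are reciprocals of Beta variables, so their tails are polynomially bounded. Under D2 their means are bounded for large $n$, which makes the bounds uniform. The density of $\ell$ is at most the maximum of that of $\lambda$, which is $O(\sqrt N)$ by Stirling's formula. Since $\mu-1\ge1-b(1)$ and $z_1\le R$, only $D(z_1)$ remains to be bounded.

If $z_1\ge1+t^{-1/2}$, then $D(z_1)=(\ell+1-\mu)/(z_1-1)\le\ell\sqrt t$. Therefore
$$P(D(z_1)>t)\le P(\ell>\sqrt t)+P(D(1+t^{-1/2})>t).$$
The posterior process is a convex combination of a law on the observed values and a Dirichlet process with driving measure $\beta(\cdot)$. The first component contributes a bounded amount to $D(1+t^{-1/2})$. Write the second as $\sum p_j'\delta_{Y_j'}$, as in (12). Outside an event of probability at most $t^{-1/4}EY_1'$, we have $Y_j'\le jt^{1/4}$ for all $j$. Since $d_k(1+u)\le k^2e^{ku}$, the second component then contributes at most
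$$\sqrt t\,\sum_jp_j'\,j^2\exp(jt^{-1/4}).$$
The last sum has bounded mean for large $t$, because $Ep_j'$ decreases geometrically. Markov's inequality completes the proof. □

We record a consequence of these two lemmas. For $0<x<1$ and an entire $\tilde b$ coupled with $b$, let
$$\chi=I\{\theta_M(b,\ell)\le x\}-I\{\theta_M(\tilde b,\ell)\le x\}.$$
For every constant $\varepsilon\ge0$ and every random $t>0$,
$$P(\chi\ne0,\ \Lambda\|t\tilde b-b\|_R\le\varepsilon)\le C\sqrt N\,\varepsilon.\tag{14}$$
Indeed, for $\varepsilon\le1$, Lemma 1 forces $\ell$ to lie within $\varepsilon$ of the root of $\theta_M(b,\cdot)=x$, and this root is independent of $\ell$. All our upper bounds are bounds on $P(\chi\neq0)$. They therefore extend, with a factor 2, to two buffer sizes.

**Proof of Lemma 3.** We drop the index from $k_\nu,v_\nu$ and write $z_\nu=\bar z(b_\nu,\ell_\nu)$. The means of $b_\nu$ tend to $\mu$, which settles the case $\mu>\ell$. The contributions of $c_\nu$ to $A,A',D$ converge locally uniformly. Those of $v\delta_k$ are at most $vk^2z^k$, and vanish uniformly on compact subsets of $[1,y)$. This gives (i).

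In case (ii), $va_k(z)\to\infty$ for every $z>y$. Hence $z_\nu>1$ eventually, $z_\nu\to y$, and
$$va_k(z_\nu)\to\ell-A(y)>0.$$
As $kv\to0$, we get $z_\nu^k\ge a_k(z_\nu)/k\to\infty$, and so $k(z_\nu-1)\to\infty$. Since $za_k'\ge(k-1)a_k/2$ for $z\ge 1$, it follows that $(z_\nu-1)A_\nu'(z_\nu)\to\infty$. Thus
$$\theta_M(b_\nu,\ell_\nu)\le\frac{\ell_\nu}{(z_\nu-1)A_\nu'(z_\nu)}\to0.$$
If $y>1$, then $A_\nu'(z_\nu)/k\to(\ell-A(y))/y$ and $D_\nu(z_\nu)\to(\ell-\mu)/(y-1)$. The last assertion follows from (2). □

**Proof of Proposition 1.** Call a map $\sigma$ of the positive integers *admissible* if $\sigma(j)\le j$ and $\sigma\circ\sigma=\sigma$. With the notation of (12), put
$$b^\sigma=\sum_jp_j\delta_{Y_{\sigma(j)}},\qquad J=\{j:\sigma(j)<j\}.$$
By (13), $b^\sigma$ is entire.

Take independent uniform labels $I_j\in\{1,\dots,m\}$, independent of everything else, and let $\sigma(j)=\min\{i:I_i=I_j\}$. The values of $Y$ at the first occurrences of the $m$ labels form an i.i.d. sample $S^*_1,\dots,S^*_m$ from $\pi$, independent of labels and weights. Since $b^\sigma=\sum p_j\delta_{S^*_{I_j}}$, it has the law of $b^*$. Moreover,
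$$P(j\in J)=1-(1-1/m)^{j-1}\le\min(1,j/m).\tag{15}$$

Now condition on $\sigma$ and take $\tilde b=b^\sigma$, so that
$$\|b^\sigma-b\|_R\le\sum_{j\in J}p_j(R^{Y_j}+R^{Y_{\sigma(j)}}).$$
Choose $\gamma>0$ with $Ep_j\le e^{-4\gamma j}$. By Lemma 2,
$$P(2\Lambda p_j>e^{-2\gamma j})\le P(2\Lambda>e^{\gamma j})+P(p_j>e^{-3\gamma j})\le Ce^{-cj}.$$
Apply (14) with $t=1$ and $\varepsilon=\sum_{j\in J}e^{-\gamma j}$. Outside an event of probability at most $C\sum_{j\in J}e^{-cj}$,
$$\chi\ne0\quad\Longrightarrow\quad Y_i\log R>\gamma j\ \text{ for some }j\in J,\ i\in\{j,\sigma(j)\}.\tag{16}$$

The variable $R$ depends on $Y_i$ only through $I\{Y_i=1\}$. Hence
$$P(R>t\mid Y_i=k)\le \frac{P(R>t)}{\min\{\pi(1),1-\pi(1)\}},$$
and Lemma 2 gives
$$P(Y_i=k,\ k\log R>\gamma j)\le C\pi(k)e^{-cj/k}.\tag{17}$$
Consequently, uniformly in $x$ and $M$,
$$P(\chi\ne0\mid\sigma)\le C\sum_{j\in J}t_j,\qquad t_j=\sum_k\pi(k)e^{-cj/k}.\tag{18}$$
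Finally, $\sum_j\min(1,j/m)e^{-cj/k}\le Ck\min(1,k/m)$ and $\pi(k)\asymp\beta(k)$. Averaging (18) by means of (15) proves the claim. □

**Proof of Proposition 2.** Fix $z\ge2$, and put $h=N/m$, $f_k=a_k(z)-1$, $X=\sum b(k)f_k$ and $X^*=\sum b^*(k)f_k$.

*Step 1: convex order.* Splitting a Gamma process into $m$ independent parts gives $b=\sum_{i\le m}w_iP_i$ in law. Here $(w_i)$ is Dirichlet$(h,\dots,h)$, and the $P_i$ are independent Dirichlet processes with driving measure $h\pi$, independent of $(w_i)$. Draw $S_i^*$ from $P_i$. Then $\sum w_i\delta_{S_i^*}$ has the law of $b^*$ and conditional mean $b$. By Jensen's inequality,
$$U(u)=E(u-X^*)_+-E(u-X)_+\ge0.$$
Both functions $g$ used below satisfy $g(x)=\int_0^\infty g''(u)(u-x)_+\,du$ and $\int_0^\infty u|g''(u)|\,du<\infty$. For them,
$$Eg(X^*)-Eg(X)=\int_0^\infty g''(u)U(u)\,du.\tag{19}$$

*Step 2: a transform of $U$.* Let $Y\sim\pi$ and $Z_t=\log(t+f_Y)$ for $t>0$. The identity of Cifarelli and Regazzini (1990; see also James, 2005) states that $E(t+X)^{-N}=\exp(-NEZ_t)$ whenever $EZ_t<\infty$. This holds by P1. Applied conditionally on the bootstrap sample, the identity gives $E(t+X^*)^{-N}=(Ee^{-hZ_t})^m$. With $\phi(v)=e^{-v}-1+v$, we obtain
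$$\psi_t:=\frac{E(t+X^*)^{-N}}{E(t+X)^{-N}}-1=\{1+E\phi(h(Z_t-EZ_t))\}^m-1.$$

The difference $Z_t-(Y-1)\log z$ is bounded by a constant depending only on $t$. If $EY^2<\infty$, then $m\psi_t\to N^2\operatorname{Var}(Z_t)/2$, and $\operatorname{Var}Z_t\sim(\log z)^2\operatorname{Var}Y$ as $z\to\infty$.

If $EY^2=\infty$, then $\psi_t\sim mE\phi(hY\log z)\asymp r_m$. To see this, note that bounded values of $Y$ contribute $O(1/m)=o(r_m)$. For the others, use $\phi(v)\asymp\min(v,v^2)$ and the fact that $\phi(av)/\phi(v)$ lies between $a$ and $a^2$, for $a,v>0$.

In both cases, $\psi_1\asymp r_m$ for fixed $z$, and $\lim_{z\to\infty}\lim_{m\to\infty}\psi_t/\psi_1=1$.

*Step 3: inversion.* Let $g(u)=P(\ell\ge1+u)$, so that $P(\bar z\ge z)=Eg(X)$, and similarly for $X^*$. Put $\zeta=\psi_1\prod_{k\ge2}f_k^{-N\pi(k)}>0$. Suppose that (3) fails along a sequence $z_\nu\to\infty$. By Step 2 we can choose $m_\nu$ such that, along $(z_\nu,m_\nu)$, we have $\psi_t/\psi_1\to1$ for all rational $t>0$ and
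$$\limsup\ \zeta^{-1}\int g''U\le0.\tag{20}$$
Applying (19) to the function $(t+u)^{-N}$ gives
$$N(N+1)\int_0^\infty\frac{U(u)\,du}{\zeta\,(t+u)^{N+2}}=\frac{\psi_t}{\psi_1}\,t^{-N\pi(1)}\prod_{k\ge2}(1+t/f_k)^{-N\pi(k)}\longrightarrow t^{-N\pi(1)}.$$
The limit is the same transform of $c\,u^a\,du$, where $a=N+1-N\pi(1)>0$.

The measures $\zeta^{-1}(1+u)^{-N-2}U(u)\,du$ have bounded mass, and hence subsequential limits on $[0,\infty]$. Letting $t\to\infty$ shows that these limits have no mass at infinity. The transform is an iterated Laplace transform, so it determines the measure. Therefore $\zeta^{-1}U(u)\,du\to c\,u^a\,du$ vaguely on $[0,\infty)$.

Now $-g'(u)$ is proportional to $u^{\alpha_2'-1}(1+u)^{-\alpha_1'-\alpha_2'}$, and $\alpha_2'>2$ by D1. Thus $g''$ is continuous, has integral zero, and changes sign only at one point $u_0$, from negative to positive. Its negative part has compact support and $U\ge0$, so
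$$\liminf\ \zeta^{-1}\int g''U\ge c\int_0^\infty g''(u)(u^a-u_0^a)\,du>0.$$
This contradicts (20) and proves (3).

For entire laws, $Q(M)^{1/M}\to1/\bar z$, by the classical Cramér–Lundberg asymptotics (Asmussen, 2003, Chapter XIII). Since $\ell$ has a density, neither $\bar z$ nor $\bar z^*$ has an atom at $z$. Taking $x=z^{-M}$ gives the second assertion. □

**Proof of Proposition 3.** We use the coupling of Proposition 1.

(i) Choose $z$ as in (3). Let $\chi_M$ be $\chi$ at $x=z^{-M-1}$, and let $\chi_\infty$ be $\chi$ for $\theta_\infty$ at $x=1/z$.

For an entire law, the events $\{\theta_M\le z^{-M-1}\}$ and $\{\bar z\ge z\}$ differ only if $1<\bar z<z$ and $\Theta(\bar z)\le z^{-M-1}$. Since $A'/D$ is non-decreasing, this implies
$$z-\bar z\le z\log(z/\bar z)\le\frac{z}{M+1}\log\frac{A'(z)}{D(z)}.$$
Then $\ell=A(\bar z)$ lies within $zA'(z)^2/\{(M+1)D(z)\}$ of $A(z)$. By the Cauchy–Schwarz inequality and (10), $A'(z)^2/D(z)\le\sum b(k)k^3z^k$. For every $b^\sigma$, the last sum is at most $\sum p_j\bar Y_j^3z^{\bar Y_j}$, which is a.s. finite. As $\ell$ is independent with bounded density,
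$$\eta_M:=\sup_\sigma P(\chi_M\ne\chi_\infty\mid\sigma)\to0\qquad(M\to\infty).$$
Together with (15) and (18), this gives
$$m\,|E\chi_M-E\chi_\infty|\le C\sum_jj\min(\eta_M,t_j).$$
The right side tends to zero as $M\to\infty$, because $\sum jt_j\le C\sum k^2\pi(k)<\infty$. Statement (i) now follows from (3).

(ii) Here $1/m=o(r_m)$. Fix large integers $\xi$ and $k_0$. Call a term *negligible* if its ratio to $r_m$ vanishes when $m\to\infty$, then $k_0\to\infty$, then $\xi\to\infty$. Let
$$\mathcal I=\{(i,k):k\ge k_0,\ \sqrt k\le i\le\xi k\}.$$
Let $H_{ik}$ be the event that $I_j=I_i$ for some $j\ne i$ with $j\le\xi k$, and put $F_{ik}=H_{ik}\cap\{Y_i=k\}$. Then
$$1/m\le P(H_{ik})\le\min(1,\xi k/m),\qquad\sum_{\mathcal I}P(F_{ik})\le C\xi^2r_m.\tag{21}$$

*Step 1: reduction to one atom.* By (15), the exceptional event in (16) has unconditional probability $O(1/m)$. Suppose that the right side of (16) holds with $Y_i=k$, but that none of the events $F$ indexed by $\mathcal I$ occurs. There are three possibilities.

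- $k<k_0$. By (15) and (17), this has probability $O(1/m)$.
- $j>\xi k$. By the same bounds, this has probability at most $Ce^{-c\xi}r_m$.
- $k\ge k_0$, $i<\sqrt k$ and $H_{ik}$ occurs. By (21), this has probability at most $C\xi k_0^{-1/2}r_m$.

Moreover, given one of the events $F$ indexed by $\mathcal I$, another occurs with probability at most $\xi\sum_{k\ge k_0}k\pi(k)$. Hence $E\chi-\sum_{\mathcal I}E[\chi;F_{ik}]$ is negligible.

*Step 2: the effect of that atom.* Take deterministic admissible maps $\sigma$ tending pointwise to the identity, and pairs $(i,k)\in\mathcal I$ with $k\to\infty$ and $i/(Nk)\to u$. Conditioning on $Y_i=k$ amounts to overwriting $Y_i$ by $k$.

The new atom has weight $p_i$ in $b$. In $b^\sigma$ its weight is zero if $i\in J$, and otherwise lies between $p_i$ and $\sum_{j\ge i}p_j$. By (13) and dominated convergence, the remaining parts of both laws tend a.s. to the original $b$ in every norm $\|\cdot\|_R$. Again by (13), Lemma 3 applies, with $y=e^u$ for a positive weight and $y=\infty$ for weight zero. Its boundary cases, and the event $\theta_M=x$, have probability zero. If $i\notin J$, the two overflow rates have the same limit. If $i\in J$, then $\chi\to I\{\theta_M>x,\ \bar z>e^u\}$. Since $\Psi$ is continuous,
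$$E[\chi\mid\sigma,Y_i=k]-I\{i\in J\}\,\Psi(i/(Nk))\to0.$$

By a subsequence argument, this difference is uniformly small on $\mathcal I$ when $j_0$ and $k_0$ are large and $\sigma$ is the identity on $\{1,\dots,j_0\}$. Given $H_{ik}$, with $i>j_0$, the last condition fails with probability $O(j_0^2/m)$. Indeed, two of the first $j_0$ labels equal $I_i$ with probability at most $j_0^2/m^2$, while $P(H_{ik})\ge1/m$. The labels different from $I_i$ remain conditionally independent and uniform on $m-1$ values.

*Step 3: summation.* On $\mathcal I$ we have $\{i\in J\}\subset H_{ik}$. By (21) and Steps 1 and 2, $E\chi$ equals, up to negligible terms,
$$\sum_{\mathcal I}\pi(k)\{1-(1-1/m)^{i-1}\}\Psi(i/(Nk)).$$
Since $\bar z\le R$, we have $\Psi(u)\le Ce^{-cu}$. The estimates of Step 1 therefore allow us to sum over all $(i,k)$.

Now $|(1-1/m)^{i-1}-e^{-i/m}|\le C/m$, and the function $v\mapsto(1-e^{-v/m})\Psi(v/(Nk))$ has total variation $O(k/m)$. Replacing the sum over $i$ by an integral thus costs $O(1/m)$ in total. So does replacing $N\pi(k)$ by $\beta(k)$. This yields the middle expression in (4). It is of order $r_m$, because $\Psi$ is continuous, decays exponentially, and has $\Psi(0)=P(x<\theta_M<1)>0$. □

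**Proof of Proposition 4.** Write $b=G/|G|$, with $G=G_0+\sum_{(k,w)\in\Pi}w\delta_k$. Here $\Pi$ is an independent Poisson process with intensity $\beta(k)w^{-1}e^{-w}dw$. Put $\eta=\frac16\log\bar z(b_0,1/\lambda_0)>0$. For an integer $K'\ge\eta^{-1}\log N$, let
$$\mathcal B=\{(k,w):K'\le k\le2K',\ \ \eta K'\le\log(N/w)\le\tfrac32\eta K'\}.$$
On $\mathcal B$ we have $w\le1$. Its intensity mass $\omega$ therefore satisfies
$$\omega\asymp K'\sum_{k=K'}^{2K'}\beta(k),$$
and $\omega\to0$ as $K'\to\infty$, uniformly in $n$.

Let $b^+=(G+w\delta_k)/(|G|+w)$. The Mecke formula states that $E\sum_{x\in\Pi}f(x,\Pi)$ is the integral of $Ef(x,\Pi+\delta_x)$ against the intensity, for $f\ge0$ (Last and Penrose, 2017, Theorem 4.1). Apply it on the event that $\Pi$ has exactly one point in $\mathcal B$. For every measurable set $\mathcal E$, we get
$$P((\ell,b)\in\mathcal E)\ge\omega\Big\{\inf_{(k,w)\in\mathcal B}P((\ell,b^+)\in\mathcal E)-\omega\Big\}.\tag{22}$$

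Consider any sequence of such $(n,K',k,w)$ with $K'\to\infty$. Along a subsequence, $n$ is constant or tends to infinity, $k/K'$ converges, and $k^{-1}\log(N/w)\to u\in[\eta/2,3\eta/2]$. On a common probability space we may assume that, a.s., $\ell\to\ell^\circ$, the ratio $|G|/N$ has a positive limit, and $G/(|G|+w)\to b^\circ$ in every norm $\|\cdot\|_R$.

For constant $n$, the pair $(\ell^\circ,b^\circ)$ is a posterior draw. For $n\to\infty$, it is $(1/\lambda_0,b_0)$, after passing to a further subsequence. This follows from D2, because $G-G_0$ has finite norms and a law not depending on $n$. In both cases the event
$$\Omega=\{\log\bar z(b^\circ,\ell^\circ)>5\eta\}$$
has positive probability. The added atom has weight $v=w/(|G|+w)\asymp w/N$, so Lemma 3(ii) applies on $\Omega$ with $y=e^u>1$.

*The case of $\Delta_\theta$.* For $\xi>1$, let
$$\mathcal E=\{\theta_{M_1}\le\xi/K',\ \ \theta_{M_2}>1/(\xi K')\}.$$
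For some $\xi$, the infimum in (22) is at least $1/\xi$ for all $n$ and all permitted $K'>\xi$. Otherwise we could choose a sequence as above with $\xi\to\infty$ and $P((\ell,b^+)\in\mathcal E)\to0$. But on $\Omega$, both $K'\theta_{M_1}$ and $K'\theta_{M_2}$ have finite positive limits, which contradicts Fatou's lemma. Thus the posterior probability of $\mathcal E$ is at least $c\,\omega$ for large $K'$.

Now take any pair in $\mathcal E$ whose service law has largest support point $L$. Then $1<\bar z\le\theta_{M_1}/\theta_{M_2}<\xi^2$, and by (10),
$$\frac1L\le\frac{D(\bar z)}{A'(\bar z)}=\theta_{M_1}\bar z^{M_1+1}<\frac{\xi^{2M_1+3}}{K'}.$$
Choose an integer $\kappa\ge\xi^{2M_1+3}$ and put $K'=\kappa K$. The scheme then gives $\mathcal E$ probability at most $P(L>K)$. The probability of $\mathcal E$ is a difference of two values of the joint distribution function, so (6) follows.

*The case of $\Delta_Q$.* Take $K'=5K$ and
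$$\mathcal E=\{Q(K)\le e^{-4\eta K},\ \ Q(4K)>e^{-8\eta K}\}.$$
The waiting time is distributed as the maximum of a random walk $(Z_j)$, started at zero, whose steps have generating function $(1-\lambda+\lambda B(z))/z$. Suppose that the queue is stable and that its service law has largest support point $L\geq 2$. Stopping the martingale $\bar z^{Z_j}$ at the first passage above $M$ gives the classical bounds
$$\bar z^{-M-L}\le Q(M)\le\bar z^{-M}.$$
If $L\le K$, then $Q(4K)\le Q(K)^2$, which excludes $\mathcal E$. Unstable queues and the law $\delta_1$ are also outside $\mathcal E$. Hence $\mathcal E$ again forces $L>K$.

Next consider $b^+$ along a subsequence as above, on $\Omega$. A single step of size $k-1$ gives
$$Q(4K)\ge\lambda v>e^{-8\eta K}$$
eventually, since $w/N\ge e^{-15\eta K/2}$. Write the function $A$ of $b^+$ as $A_0+va_k$, and expand (1) as a geometric series. The terms containing a factor $va_k$ have total mass at most $vk/(1-\rho)$. Markov's inequality for the other terms gives
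$$Q(K)\le\frac{vk}{1-\rho}+\frac{e^{-5\eta K}}{1-\lambda A_0(e^{5\eta})}=O(Ke^{-5\eta K}),$$
because both denominators have positive limits on $\Omega$. Thus $\mathcal E$ holds eventually on $\Omega$. The same subsequence argument bounds the infimum in (22) away from zero, and (6) follows with $\kappa=5$. □

**Proof of Proposition 5.** (i) By (5) and (6), for $K\ge Cs$,
$$2\Delta\ge cK^{-\delta}-CmK^{-1-\delta}.$$
Taking $K$ to be the integer part of a large multiple of $s$ gives the lower bound.

For the upper bound, recall that if $(\tau_j)$ is a Poisson process of rate $a$, then $\sum E_je^{-\tau_j}$ is Gamma with shape $a$ (Bondesson, 1982). By thinning, (7) and (8) with $m=\infty$ give a measure $G$ with independent Gamma coordinates of shapes $N\pi(k)$. Hence $b=G/|G|$ has the posterior law. With $t=|G_m|/|G|$,
$$\Lambda\|t\tilde b-b\|_R=\frac{\Lambda'}{N}\sum_{j>m}g_jR^{Y_j},\qquad\Lambda'=\frac{\Lambda N}{|G|}.\tag{23}$$
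By Lemma 2 and $E[N/|G|]=N/(N-1)$, the tail of $\Lambda'$ is polynomially bounded, uniformly in $n$.

Define $\gamma>0$ by $Eg_j=e^{-4\gamma j}$. Quantity (23) is at most $N^{-3/4}\sum_{j>m}e^{-\gamma j}$ unless, for some $j>m$,
$$\Lambda'g_j>N^{1/8}e^{-2\gamma j}\qquad\text{or}\qquad R^{Y_j}>N^{1/8}e^{\gamma j}.$$
The first event has probability at most $Ce^{-c(j+\log N)}$. The argument for (17), with $\beta(\cdot)/\beta$ in place of $\pi$, bounds that of the second by $C\sum_k\beta(k)e^{-c(j+\log N)/k}$. Summing over $j$ and using (14), we obtain
$$P(\chi\ne0)\le CN^{-1/4}e^{-\gamma m}+C\sum_kk\beta(k)e^{-cs/k}\le Cs^{-\delta}.$$

(ii) Choose positive integers $s_0<s_1<\cdots$ with $\epsilon(s)\le4^{-i}$ for $s>s_{i-1}$. Put $k_i=4^is_i$ and
$$\beta(k)=2^{-k}+\sum_{i\ge1}2^{-i}k_i^{-1}I\{k=k_i\}.$$
This measure satisfies P1. For $s_{i-1}<s\le s_i$ and $i$ large, both (5) and (6) apply with $K=\lfloor k_i/\kappa\rfloor$. Markov's inequality gives $P(L>K)\le Cm/K\le C4^{-i}$. Hence $2\Delta\ge c2^{-i}-C4^{-i}\ge2\epsilon(s)$ for large $i$. □

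**Proof of Proposition 6.** Under (9), the points $k\Gamma_j/\beta_1$ with $Y_j=k$ form a Poisson process of rate $\beta(k)$, independently for different $k$. Thus $b=G/|G|$ again has the posterior law, and (23) holds.

Let $q=\beta_1/(\beta_1+1)$. The variables $e^{-\Gamma_m/\beta_1}$ and $\sum_{j>m}E_je^{-\Gamma_j/\beta_1}$ have means $q^m$ and $\beta_1q^m$. Outside an event of probability at most $Ce^{-cm}$, both are at most $q^{m/2}$, while $R$ and $R\Lambda'$ are at most $q^{-m/4}$. Then $Re^{-\Gamma_j/\beta_1}\le1$ for $j>m$, so that
$$g_jR^{Y_j}=E_j(Re^{-\Gamma_j/\beta_1})^{Y_j}\le RE_je^{-\Gamma_j/\beta_1},$$
whatever the value of $Y_j$. Therefore (23) is at most $q^{m/4}/N$, and (14) completes the proof. □

**Proof of Proposition 7.** Let $n_\varepsilon$ be the stopping index. Then $n_\varepsilon-1$ is Poisson with mean $N\log(1/\varepsilon)$ (Muliere and Tardella, 1998), and is independent of the atoms. So (5) holds with $m=\beta\log(1/\varepsilon)+2$, and Proposition 5(i) gives the lower bound.

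The scheme has the law of $b^\sigma$ with $\sigma(j)=\min(j,n_\varepsilon+1)$. Put $j_0=\lfloor\frac N2\log(1/\varepsilon)\rfloor$. Outside an event of probability $O(\varepsilon^c)$, we have $J\subset\{j>j_0\}$. By conditioning on the weights, (17) remains valid when the index $i$ is a function of them. The proof of (18), with $\{j>j_0\}$ in place of $J$, then gives
$$P(\chi\ne0)\le C\varepsilon^c+C\sum_{j>j_0}t_j\le Cj_0^{-\delta}.\qquad\square$$
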